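# A SHORT CONVERGENCE PROOF FOR A SMOOTHING NEWTON ALGORITHM FOR LINEAR WEIGHTED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Yu, Zhang, and Ye introduced a smoothing Newton algorithm for the linear weighted complementarity problem (LWCP). Their main theorem states that every accumulation point of the iterates is a solution, provided that the iterates are bounded and the Jacobian is non-singular wherever the smoothing parameter is positive. We give a short, self-contained proof under the non-singularity hypothesis alone. The proof rests on one observation: step lengths with a finite sum cannot drive the smoothing parameter to zero.

**Keywords.** Global convergence; Smoothing Newton method; Weighted complementarity problem.

**2020 MSC.** 65K05, 90C33.

## 1. Introduction

Let $P,Q\in R^{(n+m)\times n}$, $R\in R^{(n+m)\times m}$, $a\in R^{n+m}$, and $w\in R^n_+$, where the matrix $R$ has full column rank. The LWCP asks for $(x,s,y)\in R^n\times R^n\times R^m$ with

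$$x\ge 0,\quad s\ge 0,\quad xs=w,\quad Px+Qs+Ry=a. \tag{1.1}$$

The problem is due to Potra [3], and it includes the Fisher market equilibrium problem.

Several smoothing Newton methods are available for (1.1). Zhang [9] treated the linear problem, and Tang and Zhang [5] gave a nonmonotone method whose accumulation points, if any exist, are solutions. Tian, Yu, Zhang, and Ye [7] proposed the algorithm studied here. It applies damped Newton steps to a system $H(z)=0$ whose first unknown is the smoothing parameter $\mu$. Their main result [7, Theorem 3.4] says that accumulation points are zeros of $H$ if the iterates are bounded and $H'$ is non-singular for $\mu>0$.

The difficulty is that these hypotheses say nothing about derivatives at $\mu=0$. One must therefore exclude the possibility that $\mu_k\to0$ while the residual stays away from zero. Qi, Sun, and Zhou [4] exclude it by design: their algorithm maintains a lower bound for $\mu_k$ in terms of the residual. The same device is used in recent work such as [2]. It is not built into the algorithm of [7], whose target value for $\mu$ ignores the residual. The analysis in [7] instead expands the merit function at rejected trial steps, passes to the limit, and argues twice by contradiction, first for $\mu_k$ and then for the residual.

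In this paper, we work with the sum of the step lengths, assuming only that $H'$ is non-singular for $\mu>0$. If the sum were finite, $\mu_k$ would have a positive limit. Any accumulation point would then lie in the smooth region, where step lengths are locally bounded below, which is impossible. So, if there is an accumulation point, the sum is infinite, and the line search forces the residual to zero.

Two ingredients are classical for smooth equations: the local lower bound on backtracking steps, and the fact that a divergent sum of relative decreases sends the residual to zero. Both appear in Eisenstat and Walker [1], the work closest in method to ours. What we add is the estimate (3.5), which lets these facts be applied although $H$ is only known to be regular for $\mu>0$. None of the cited results is used without proof.

Section 2 recalls the reformulation of (1.1). Section 3 contains the algorithm and the convergence proof, and Section 4 concludes.

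We write $xs$ for the componentwise product, $\|\cdot\|$ for the Euclidean norm, and $R_{++}$ for the positive reals. Throughout, $z=(\mu,x,s,y)$ and $D=R_{++}\times R^{2n+m}$.

## 2. The Smooth Reformulation

Fix $\tau\in[0,1]$. For $c\ge0$, the smoothing function of [7], which builds on [6, 8], is

$$\phi_\tau^c(\mu,u,v)=u+v-\sqrt{\tau(u-v)^2+(1-\tau)(u^2+v^2)+2(1+\tau)c+2\mu^2}. \tag{2.1}$$

Define

$$H(z)=\begin{pmatrix}\mu\\ Px+Qs+Ry-a\\ \big(\phi_\tau^{w_i}(\mu,x_i,s_i)\big)_{i=1}^n\end{pmatrix},\qquad f(z)=\|H(z)\|^2. \tag{2.2}$$

The radicand in (2.1) is a polynomial bounded below by $2\mu^2$. Hence $H$ is continuous on $R^{2n+m+1}$ and continuously differentiable on $D$. Also, $f(z)\ge\mu^2>0$ on $D$.

The convergence proof needs nothing more about $H$. The next lemma, known from [6, 7], only connects its hypothesis and conclusion with (1.1).

**Definition 2.1.** [3] Problem (1.1) is *monotone* if $\Delta x^T\Delta s\ge0$ whenever $P\Delta x+Q\Delta s+R\Delta y=0$.

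**Lemma 2.2.** *(i) $H(z)=0$ if and only if $\mu=0$ and $(x,s,y)$ solves (1.1).*

*(ii) If (1.1) is monotone, then $H'(z)$ is non-singular for every $z\in D$.*

*Proof.* (i) Squaring shows that $\phi_\tau^c(0,u,v)=0$ if and only if $u+v\ge0$ and $2(1+\tau)uv=2(1+\tau)c$. Since $c\ge0$, this means $u,v\ge0$ and $uv=c$.

(ii) Let $h_i$ be the square root in $\phi_\tau^{w_i}(\mu,x_i,s_i)$. Then

$$h_i^2=(x_i-\tau s_i)^2+(1-\tau^2)s_i^2+2(1+\tau)w_i+2\mu^2>(x_i-\tau s_i)^2.$$

Thus the partial derivative $p_i=1-(x_i-\tau s_i)/h_i$ with respect to $x_i$ is positive. By symmetry, so is the partial derivative $q_i$ with respect to $s_i$. If $H'(z)\Delta z=0$, then

$$\Delta\mu=0,\qquad P\Delta x+Q\Delta s+R\Delta y=0,\qquad p_i\Delta x_i+q_i\Delta s_i=0\quad(1\le i\le n).$$

Monotonicity gives $0\le\Delta x^T\Delta s=-\sum_i(q_i/p_i)(\Delta s_i)^2$, so $\Delta s=\Delta x=0$. Finally $R\Delta y=0$ gives $\Delta y=0$. □

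## 3. The Algorithm and Its Convergence

We state the method of [7] without its stopping test $\|H(z^k)\|\le\varepsilon$. That test can only truncate the sequence of iterates.

**Algorithm 3.1.** [7]

**Step 0.** Fix $\gamma,\delta\in(0,1)$, $\sigma\in(0,1/2)$, and $z^0\in D$. Put $k=0$.

**Step 1.** With $\sigma_k=\min\{\sigma,\mu_k\}$ and $e_1=(1,0,\dots,0)^T$, find $d_k$ from

$$H(z^k)+H'(z^k)d_k=\sigma_k\mu_ke_1. \tag{3.1}$$

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that

$$f(z^k+\alpha d_k)\le[1-\gamma(1-2\sigma_k)\alpha]f(z^k). \tag{3.2}$$

**Step 3.** Put $z^{k+1}=z^k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

We first check that the iteration can be carried out. The usual argument for this also bounds the step lengths locally.

**Lemma 3.2.** *Let $H'$ be non-singular on $D$. Then Algorithm 3.1 is well-defined, and*

$$0<\mu_{k+1}<\mu_k,\qquad \mu_k-\mu_{k+1}\le\alpha_k\mu_k. \tag{3.3}$$

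*Moreover, for each $\bar z\in D$ there are a neighborhood $U$ of $\bar z$ and a number $\bar\alpha>0$ such that $\alpha_k\ge\bar\alpha$ whenever $z^k\in U$.*

*Proof.* The search direction

$$d(z)=H'(z)^{-1}\big(\min\{\sigma,\mu\}\mu e_1-H(z)\big)$$

is continuous on $D$. Since $2\sigma<1$ and $0<\mu^2\le f(z)$,

$$\nabla f(z)^Td(z)=2\min\{\sigma,\mu\}\mu^2-2f(z)\le-f(z)<-\gamma f(z).$$

Fix $\bar z\in D$. By continuity at $(z,t)=(\bar z,0)$, there are a neighborhood $U\subset D$ of $\bar z$ and a number $\bar\alpha\in\{1,\delta,\delta^2,\dots\}$ such that $z+td(z)\in D$ and

$$\nabla f(z+td(z))^Td(z)<-\gamma f(z)\qquad\text{for all } z\in U,\ t\in[0,\bar\alpha]. \tag{3.4}$$

Integration in $t$ gives $f(z+\bar\alpha d(z))\le(1-\gamma\bar\alpha)f(z)$. Hence, if $z^k\in U$, then $\bar\alpha$ satisfies (3.2), so $\alpha_k$ exists and $\alpha_k\ge\bar\alpha$.

In particular, taking $\bar z=z^k$ shows that $z^{k+1}$ is defined whenever $z^k\in D$. The first row of (3.1) yields $\mu_{k+1}=[1-\alpha_k(1-\sigma_k)]\mu_k$. As $0<\alpha_k\le1$ and $0<\sigma_k<1$, this gives (3.3). Thus $z^{k+1}\in D$, and induction completes the proof. □

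We now prove [7, Theorem 3.4], without its boundedness assumption.

**Theorem 3.3.** *Let $H'$ be non-singular on $D$, and let $\{z^k\}$ be generated by Algorithm 3.1. If $z^*$ is any accumulation point of $\{z^k\}$, then $H(z^k)\to0$ along the whole sequence, and $H(z^*)=0$.*

*Proof.* We claim that $\sum_k\alpha_k=\infty$. Otherwise, choose $K$ with $\sum_{k\ge K}\alpha_k\le1/2$. The decreasing sequence $\{\mu_k\}$ converges to the first coordinate $\mu^*$ of $z^*$, and (3.3) gives

$$\mu_K-\mu^*=\sum_{k\ge K}(\mu_k-\mu_{k+1})\le\mu_K\sum_{k\ge K}\alpha_k\le\frac{\mu_K}{2}. \tag{3.5}$$

So $\mu^*>0$, that is, $z^*\in D$. Lemma 3.2 with $\bar z=z^*$ then gives $\alpha_k\ge\bar\alpha>0$ for infinitely many $k$. This contradiction proves the claim.

By (3.2), $\sigma_k\le\sigma<1/2$, and $1-t\le e^{-t}$,

$$f(z^k)\le f(z^0)\exp\Big(-\gamma(1-2\sigma)\sum_{i<k}\alpha_i\Big)\longrightarrow0.$$

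Since $H$ is continuous, $H(z^*)=0$. □

**Corollary 3.4.** *Let (1.1) be monotone or, more generally, let $H'$ be non-singular on $D$. Suppose that $\{z^k\}$ has a bounded subsequence. Then $\mu_k\to0$, the test $\|H(z^k)\|\le\varepsilon$ is met after finitely many steps for each $\varepsilon>0$, and every accumulation point has the form $(0,x^*,s^*,y^*)$ with $(x^*,s^*,y^*)$ a solution of (1.1).*

*Proof.* An accumulation point exists. Apply Theorem 3.3, Lemma 2.2, and the inequality $\mu_k\le\|H(z^k)\|$. □

**Remark 3.5.** In [7], the limit $\mu_k\to0$ is a separate result (Lemma 3.3 there) and takes up most of the convergence analysis. Here it is a by-product.

The present argument also avoids a step that is left unjustified in [7]. Inequality (3.5) of that paper is derived under the supposition $\lim\mu_k>0$ and is then reused when $\lim\mu_k=0$. Its derivation needs a Taylor remainder that is uniform in $k$. Non-singularity on $D$ does not by itself bound $H'(z^k)^{-1}$ as $\mu_k\to0$, and $H$ can fail to be differentiable at $\mu=0$ when some $w_i=0$. The proof above uses derivatives only near points of $D$.

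## 4. Conclusions

When the Jacobian is non-singular for $\mu>0$, every accumulation point of Algorithm 3.1 yields a solution of the LWCP. Beyond the argument that makes the line search well-defined, the proof needs only the telescoping sum (3.5) and the product of the inequalities (3.2). Lemma 3.2 and Theorem 3.3 hold with the same proofs for any continuous map $H:R^{2n+m+1}\to R^{2n+m+1}$ that has first component $\mu$ and is continuously differentiable with non-singular Jacobian on $D$. As in [7], the existence of an accumulation point is not derived from the problem data.
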